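\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbf{E}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}
\title{On Doubly Exponential Absorption Times\\ for the Imitation Strategy on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under synchronous proportional imitation, the players on a graph compare their accumulated payoffs with those of random neighbours, and tend to copy the more successful. Cooper, Dyer and Mohanaraj showed that the Prisoner's Dilemma and the Stag Hunt then settle quickly on cycles and complete graphs. We show how badly this can fail on other graphs. Normalise the payoffs so that $R=1$ and $P=0$, and suppose that $-1<S<0<T$ and $T(T-1)<1-S$. This covers the interior of the usual Stag Hunt quadrant and over four fifths of the Prisoner's Dilemma quadrant. For each such game we construct graphs of bounded degree, by repeating a fixed block along a path, on which cooperators and defectors cannot coexist forever. From a random initial configuration, with high probability, the game converges to total defection, but only after $\exp(\exp(\Omega(n)))$ generations, where $n$ is the number of players. This is best possible for graphs of bounded degree, apart from the constant in the top exponent.
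\end{abstract}

\section{Introduction}

Evolutionary game theory asks which strategies prevail in a population whose members adapt to their experience. Since the work of Nowak and May~\cite{NM}, the population has often been modelled as a graph, in which only neighbours meet. An answer to this question is of use only if we also know how long the population takes to reach its final state. That time is the subject of this paper.

Each player either cooperates or defects. Two cooperators receive $R$ each, and two defectors receive $P$ each. When the strategies differ, the cooperator receives $S$ and the defector receives $T$. Following~\cite{CDM,SPL}, we take $R=1$ and $P=0$. The quadrant $-1<S<0$, $0<T<1$ then represents the \emph{Stag Hunt} (SH), and the quadrant $-1<S<0$, $1<T<2$ represents the \emph{Prisoner's Dilemma} (PD). The Snowdrift and Harmony games have $S>0$. The players revise their strategies simultaneously by \emph{proportional imitation}~\cite{Schlag}, in the form simulated in~\cite{SPL}.

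Cooper, Dyer and Mohanaraj~\cite{CDM} analysed this process on two classes of graph. On the $n$-vertex cycle, they found that all four games reach a steady state within $O(n)$ generations. On the complete graph, the only slow case is the Snowdrift game, which is metastable for an exponential time and is absorbed within $n^{O(n)}$ generations. They suggested that one-dimensional graphs cannot help cooperation in PD, and asked for graphs besides the cycle on which the two strategies are unable to coexist.

Exponential lower bounds are known for several related processes. The Pavlov rule takes exponential time on the complete graph~\cite{DGGIJ}, and Mossel and Roch~\cite{MR} proved the same for caterpillars of bounded degree. The Moran process can take exponential time on directed graphs~\cite{DGRS}. There are also constructions that force exponentially long sequences of updates, for imitation in congestion games~\cite{ABFH} and for minority processes on weighted graphs~\cite{PW}. Ibsen-Jensen, Chatterjee and Nowak~\cite{ICN} proved PSPACE-completeness results for games with separate interaction and replacement graphs, and Epperlein and \v{S}v\'{\i}gler~\cite{ES} obtained arbitrarily long periods for deterministic imitation. For proportional imitation on graphs, we know of no earlier example with a finite absorption time longer than that of the Snowdrift game in~\cite{CDM}.

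Here we show that the absorption time can be \emph{doubly} exponential. We assume that
\begin{equation}\label{e:region}
-1<S<0<T\qquad\text{and}\qquad T(T-1)<1-S .
\end{equation}
This region contains the SH quadrant and a fraction $(21-5\sqrt5)/12\approx 0.82$ of the PD quadrant. It includes every point of the PD quadrant with $T\le(1+\sqrt5)/2$, and also the donation games, which have $T=1-S$. For each game in the region we construct undirected, unweighted graphs of bounded degree. They are one-dimensional, being copies of a fixed block placed along a path, with a few extra vertices at the ends. The block, and hence the degree bound, depends on the game. One strategy always dies out on these graphs, so they are examples of the kind requested in~\cite{CDM}. From a random start, however, with high probability both strategies survive for $\exp(\exp(\Omega(n)))$ generations. A simple argument shows that no graphs of bounded degree are essentially slower.

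Two ingredients of the construction are familiar. Accumulated payoffs protect cooperators of high degree~\cite{SP}, and they can divide a network into permanent cooperators, permanent defectors and fluctuating players~\cite{GCFM}. Nested resetting, as in a binary counter or the Chinese rings puzzle, forces exponentially many steps. We use the first to build a version of the second. Our counter loses its progress with constant probability in each generation, and this produces the second exponential. The main difficulties are to make the counter work when a defector can earn more per neighbour than a cooperator, and to make it assemble itself from a random configuration.

Section~\ref{s:prelim} defines the process. Section~\ref{s:chain} gives the construction and proves the lower bound, and Section~\ref{s:upper} proves the matching upper bound. We discuss the results in Section~\ref{s:discussion}, and list some open problems in Section~\ref{s:conclusion}.

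\section{Preliminaries}\label{s:prelim}

Let $G$ be a connected graph with $n\ge2$ vertices, and write $s=-S$. A \emph{configuration} assigns a strategy to each vertex. If $v$ has $i$ cooperating neighbours, its payoff is
\[
P(v)=\begin{cases} i-s(\deg v-i) & \text{if $v$ cooperates,}\\ Ti & \text{if $v$ defects.}\end{cases}
\]
In each generation, every vertex $v$ independently picks a uniformly random neighbour $v'$, and adopts the strategy of $v'$ with probability
\[
\max\left\{0,\ \frac{P(v')-P(v)}{\alpha\max\{\deg v,\deg v'\}}\right\},\qquad \alpha=\max\{T,1\}-\min\{S,0\}.
\]
A \emph{steady state} is a configuration that cannot change. The \emph{absorption time} is the first generation in which the configuration is a steady state.

We assume~\eqref{e:region} until the end of Section~\ref{s:chain}. Thus $0<s<1$ and $0<T<2$. We say that $v'$ \emph{beats} $v$ if they are adjacent, their strategies differ and $P(v')>P(v)$. A set of vertices \emph{cooperates} (resp.\ \emph{defects}) if all its members do. Two facts will be used without comment. First, $P(v)\le\deg v$ for a cooperator and $P(v)\le T\deg v$ for a defector. Second, a cooperator with $P(v)\le0$ is beaten, since it has a defecting neighbour, and that neighbour earns at least $T$.

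\begin{lem}\label{l:moves}
Suppose $G$ has maximum degree at most $\Delta$, and every vertex has a neighbour whose degree differs from its own. Then there is $\varepsilon=\varepsilon(S,T,\Delta)>0$ with the following property. Given the current configuration, the vertices act independently, an unbeaten vertex keeps its strategy, and a beaten vertex switches with probability in $[\varepsilon,1-\varepsilon]$.
\end{lem}
\begin{proof}
A vertex switches with positive probability exactly when it is beaten. If $\deg v'\ne\deg v$, then
\[
P(v')-P(v)\le\max\{T,1\}\deg v'+s\deg v<\alpha\max\{\deg v,\deg v'\},
\]
so $v$ also keeps its strategy with positive probability. For fixed $S$, $T$ and $\Delta$, these probabilities take finitely many values.
\end{proof}

On such a graph, the transitions of positive probability are exactly the \emph{moves}, where a move switches an arbitrary set of beaten vertices. To \emph{kill} a vertex is to make it defect, and to \emph{convert} it is to make it cooperate. Nothing is done if the vertex already has the required strategy.

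\section{Imitation on a chain of blocks}\label{s:chain}

Fix a game satisfying~\eqref{e:region}. In Section~\ref{s:construction} we define connected graphs $G_m$, for $m\ge5$. The graph $G_m$ has $m$ blocks and $n=\beta m+\beta'$ vertices, where $\beta$ and $\beta'$ depend only on the game. Edges lie within blocks or between consecutive blocks, so the maximum degree is bounded independently of $m$. We first state the results.

\bigskip
\noindent\textbf{Initial configuration:~} In the \emph{random initial configuration}, as in~\cite{CDM}, the vertices cooperate independently with a constant probability $p_\mathrm{c}\in(0,1)$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $m\to\infty$.

\begin{thm}\label{t:converge}
Suppose~\eqref{e:region} holds. From every initial configuration, the game on $G_m$ reaches the all-cooperate or the all-defect state with probability $1$.
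\end{thm}

\begin{thm}\label{t:slow}
Suppose~\eqref{e:region} holds. There is a constant $c=c(S,T)>0$ such that, for the game on $G_m$ with the random initial configuration, the following hold with high probability.
\begin{enumerate}
\item The game converges to the all-defect state.
\item The absorption time exceeds $\exp(\exp(cn))$.
\item Each strategy has $\Omega(n)$ players in every generation from $n^2$ to $\exp(\exp(cn))$.
\end{enumerate}
\end{thm}

\subsection{Construction}\label{s:construction}

The graph has three parts. The \emph{backbone} supplies cooperators with high payoffs. The \emph{pools} supply vertices that can switch freely in both directions. The \emph{cells} and their \emph{readers} form the counter. Cell $j$ contains a vertex $w_j$ which, roughly speaking, can defect only after $w_{j-1}$ has defected, been reset and defected again. A cooperating stretch of the backbone can be destroyed only from its upper end, and only when the counter has reached that end.

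\bigskip
\noindent\textbf{Constants.~} Let $g=\max\{s,T-1\}$. Then $Tg+g-s<T$. Indeed, this says $s<1$ if $g=s$, and it says $T(T-1)<1+s$ if $g=T-1$. So we can choose $\xi$ with
\begin{equation}\label{e:xi}
\xi>g\qquad\text{and}\qquad T\xi+g-s<T .
\end{equation}
Note that $s<\xi<1$. Let $f=\lceil2/s\rceil$, $K_0=2f+16$, $z=\lceil K_0/s\rceil$ and $K=K_0+z$. Choose integers $\eta,\kappa,\mu,r$, in this order, with $r$ a multiple of $f$ and
\[
\eta>6+\frac2T,\qquad
\kappa>\eta\max\Bigl\{1,\frac1T,\frac{T}{1-s}\Bigr\},\qquad
\mu\ge\max\Bigl\{\frac{4T}{s(1-s)},\frac{10}{Ts}\Bigr\},\qquad
r>\frac{\max\{2K,4\mu\}}{Ts}.
\]
Finally, let $b$ be a sufficiently large integer, depending only on the game, and put
\[
q=\kappa b,\qquad M=\mu q,\qquad N=r(q-1).
\]
In estimates of degrees and payoffs, the constants implied by $O(1)$ and $\Omega(b)$ are independent of $b$ and $m$.

\bigskip
\noindent\textbf{Vertices.~} For $1\le j\le m$, block $j$ consists of
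\begin{itemize}
\item an ordered set $H_j$ of $q$ \emph{hubs}, and a set $L_j$ of $M$ \emph{links};
\item an ordered \emph{pool} $Q_j$ of $N$ vertices, a set $Z_j$ of $z$ \emph{anchors}, and $2f$ \emph{fuses};
\item a \emph{cell} $C_j=\{x_j,y_j,w_j\}\cup A_j$, where $|A_j|=4$, and a \emph{reader} $u_j$.
\end{itemize}
There is one more set of links, $L_0$, and there are two \emph{ends} $e^-$ and $e^+$. We place $L_0$ and $e^-$ with block $1$, and $e^+$ with block $m$. The backbone is the set of all hubs and links. In what follows, an edge is omitted if one of its endpoints does not exist.

\bigskip
\noindent\textbf{Cells and readers.~} The reader $u_j$ will test whether the $13$ vertices of
\[
\R_j=C_j\cup A_{j-1}\cup\{w_{j-1},y_{j+1}\}
\]
all cooperate. Let $B_j$ be the first $b$ vertices of $Q_j$, and $W_j$ the first $\omega$ vertices of $Q_j$. Table~\ref{tab:cell} lists the edges. The entry $h$ in its second column means that the vertex is joined to the first $h$ hubs of $H_j$.

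\begin{table}[ht]
\centering
\caption{The neighbours of the cell vertices and the reader in block $j$.}\label{tab:cell}
\smallskip
\begin{tabular}{|c|c|c|l|}
\hline
Vertex & Hubs & Pool vertices & Other neighbours\\
\hline
$y_j$ & $\eta b$ & none & $w_{j-1},\ w_j,\ x_j,\ u_{j-1},\ u_j$\\
$x_j$ & $\lceil\xi b\rceil$ & $B_j$ & $y_j,\ A_j,\ u_j$\\
each $a\in A_j$ & $h_A$ & $B_j\cup B_{j+1}$ & $x_j,\ w_j,\ u_{j-1},\ u_j,\ u_{j+1}$\\
$w_j$ & $q$ & $W_j$ & $y_j,\ y_{j+1},\ A_j,\ u_j,\ u_{j+1}$\\
$u_j$ & $h_u$ & $B_j$ & $\R_j,\ A_{j+1}$\\
\hline
\end{tabular}
\end{table}

We must still choose the integers $h_A$, $h_u$ and $\omega$. The rows for $u_j$, $y_j$ and $w_j$ give the degrees
\[
d_u=h_u+b+17,\qquad d_y=\eta b+5,\qquad d_w=q+\omega+8 .
\]
Put
\[
F_A=h_A+1-s(2b+4),\qquad F_w=q+4-s(\omega+4).
\]
For $3\le j\le m-1$, a cooperator in $A_j$ earns $F_A$ when its only cooperating neighbours are its hubs and $w_j$. Likewise, a cooperating $w_j$ earns $F_w$ when its only cooperating neighbours are its hubs and $A_j$. We require
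\begin{gather}
0<Td_u-F_A\le\min\{T,1\},\label{e:tuneA}\\
Td_y\le F_w<Td_y+s .\label{e:tunew}
\end{gather}
If $T\ge1$, take $h_u=2$, and let~\eqref{e:tuneA} determine $h_A$. If $T<1$, start with $h_u=2$, choose $h_A$ so that $Td_u-F_A\in(-1,0]$, and increase $h_u$ until this difference first becomes positive. Condition~\eqref{e:tunew} determines $\omega$. Thus
\[
2\le h_u=O(1),\qquad h_A=(T+2s)b+O(1),\qquad \omega=(q-T\eta b)/s+O(1).
\]
So $u_j$ and $x_j$ have degree less than $2b$, the vertices of $A_j$ have degree less than $6b$, and $6b<d_y<\min\{q,Tq\}$. Since $(1-s)\kappa>T\eta$, we have
\begin{equation}\label{e:dw}
2q+\Omega(b)\le d_w\le 2q/s .
\end{equation}
The choices of $\mu$ and $r$ now give
\begin{equation}\label{e:sizes}
(1-s)M\ge2Td_w,\qquad TsM\ge10q,\qquad M>2d_w,\qquad TsN>3M .
\end{equation}
In particular, there are enough hubs and pool vertices for Table~\ref{tab:cell}.

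\bigskip
\noindent\textbf{The backbone.~} Let $\theta=T(q+d_w/2)$ and $M'=\lceil sM+\theta\rceil$. By~\eqref{e:dw} and~\eqref{e:sizes},
\begin{equation}\label{e:theta}
2Tq+\Omega(b)\le\theta\le Td_w-\Omega(b)\qquad\text{and}\qquad sM\le M'\le M .
\end{equation}
For $1\le j\le m$, join all of $L_j$ to all of $H_j$. For $1\le j<m$, join each hub of $H_{j+1}$ to exactly $M'$ links of $L_j$, in the same pattern for each $j$, so that
\begin{itemize}
\item every link of $L_j$ has a neighbour in $H_{j+1}$;
\item one link, the \emph{bridge} of $L_j$, is joined to all of $H_{j+1}$;
\item the first two hubs of $H_{j+1}$ are joined to the same links.
\end{itemize}
This is possible since $(q-1)(M'-1)\ge M-1$. The set $L_0$ has $M'$ links, each joined to all of $H_1$. Every link has degree between $q$ and $2q$.

\bigskip
\noindent\textbf{Pools and ends.~} Divide $Q_j$ into $q-1$ \emph{groups} of size $r$. For $2\le i\le q$, join the $i$th hub of $H_j$ to all of group $i-1$. Join the first hub to all but one vertex of group $1$. The neighbourhoods of the first two hubs then differ in exactly one vertex, so their payoffs differ whenever they both cooperate. We will use this to break ties.

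Join every anchor and every fuse of block $j$ to all of $Q_j$. Divide each pool also into $f$ \emph{parts} of size $N/f$. Assign the parts of $Q_{j-1}$ and $Q_{j+1}$ to distinct fuses of block $j$, and join each fuse to all of its part. Finally, join $e^-$ to $Q_1\cup\{w_1,w_2\}$, and join $e^+$ to $Q_m\cup H_m$.

This completes $G_m$. Apart from anchors, a pool vertex is adjacent to at most two hubs, eleven cell vertices or readers, $2f+2$ fuses and one end. So it has at most $K_0$ neighbours that are not anchors, and degree at most $K$. All other vertices have degree at least $b$. A hub has $M+M'$ neighbouring links and $O(1)$ other neighbours.

Each link and each $y_j$ is adjacent to a hub, which has larger degree. Every other vertex lies on an edge joining a pool vertex to a vertex outside the pools. Hence Lemma~\ref{l:moves} applies, with $\varepsilon$ independent of $m$.

\subsection{Analysis}

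\subsubsection{Properties of the graph}

\begin{lem}\label{l:hub}
Let $h\in H_j$, where $1\le j\le m$.
\begin{enumerate}
\item[(a)] If $h$ and $L_j$ cooperate, then $h$ beats each defecting neighbour other than $e^+$.
\item[(b)] If $h$ and $L_{j-1}$ cooperate, then $h$ beats each defecting neighbour other than $w_j$ and $e^+$.
\item[(c)] If $h$ cooperates and $L_j$ defects, then $P(h)<Td_w$.
\item[(d)] If $h$ defects and has more than $sM/5$ cooperating neighbours, then it beats each cooperating link adjacent to it.
\end{enumerate}
\end{lem}
\begin{proof}
The neighbours of $h$ other than $w_j$ and $e^+$ have degree at most $2q$, and $\deg w_j\le d_w+1$. We use~\eqref{e:sizes} and~\eqref{e:theta}. In (a),
\[
P(h)\ge M-sM'-O(1)\ge(1-s)M-O(1)>T(d_w+1).
\]
In (b), $P(h)\ge M'-sM-O(1)\ge\theta-O(1)>2Tq$. In (c), $P(h)\le M'-sM+O(1)\le\theta+O(1)<Td_w$. In (d), $P(h)>TsM/5\ge2q$.
\end{proof}

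The next lemma gives the rules that the counter obeys.

\begin{lem}\label{l:cell}
Let $3\le j\le m-1$, and suppose $H_j$ cooperates. Let $v\in C_j$ be a beaten cooperator.
\begin{enumerate}
\item[(a)] If $v=y_j$, then $w_{j-1}$ or $w_j$ defects.
\item[(b)] If $v=x_j$, then $y_j$ or some vertex of $A_j$ defects.
\item[(c)] If $v\in A_j$ and $w_j$ cooperates, then $x_j$ defects and $\R_{j-1}$ cooperates.
\item[(d)] If $v=w_j$, then some vertex of $A_j$ defects, and so does at least one of $y_j$ and $y_{j+1}$.
\end{enumerate}
\end{lem}
\begin{proof}
In each case we will see that $P(v)=\Omega(b)$, so no pool vertex beats $v$. Let $i$ and $i'$ be the numbers of cooperators in $B_j$ and $B_{j+1}$.

(a) We have $P(y_j)\ge\eta b-5>4b$. The vertices $x_j$, $u_{j-1}$ and $u_j$ have degree less than $2b$, so they earn less than $4b$. This leaves $w_{j-1}$ and $w_j$.

(b) We have $P(x_j)\ge\xi b+i-s(b-i)-O(1)\ge(\xi-s)b-O(1)$. If $u_j$ defects, it earns at most $Ti+O(1)$. Then, by~\eqref{e:xi},
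\[
P(x_j)-P(u_j)\ge\xi b-(T-1)i-s(b-i)-O(1)\ge(\xi-g)b-O(1)>0 .
\]
This leaves $y_j$ and $A_j$.

(c) We have $P(v)\ge Tb+(1+s)(i+i')-O(1)$. If $u_j$ defects, then
\[
P(v)-P(u_j)\ge T(b-i)+(1+s)i-O(1)>0 .
\]
The same holds for $u_{j+1}$, with $i'$ in place of $i$. If $x_j$ defects, it earns at most $T(\xi b+i)+O(1)$. Then, by~\eqref{e:xi},
\[
P(v)-P(x_j)\ge T(1-\xi)b-(T-1-s)i-O(1)\ge\bigl(T-T\xi-(g-s)\bigr)b-O(1)>0 .
\]
So $v$ is beaten by $u_{j-1}$. Since $w_j$ cooperates, $P(v)\ge F_A$. If $x_j$ cooperated, \eqref{e:tuneA} would give $P(v)\ge F_A+1+s>Td_u$. If a vertex of $\R_{j-1}$ defected, it would give $P(u_{j-1})\le Td_u-T\le F_A$. In neither case could $u_{j-1}$ beat $v$.

(d) By~\eqref{e:tunew}, $P(w_j)\ge F_w-4(1+s)>6Tb$. The readers and the vertices of $A_j$ have degree less than $6b$, so $w_j$ is beaten by $y_j$ or $y_{j+1}$. As defectors, these earn at most $Td_y\le F_w$. Hence $P(w_j)<F_w$, and some vertex of $A_j$ defects.
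\end{proof}

Next we show that cooperation can spread along the backbone in both directions.

\begin{lem}\label{l:spread}\
\begin{enumerate}
\item[(a)] Suppose $2\le j\le m$ and $H_j\cup L_j$ cooperates. Then $H_{j-1}\cup L_{j-1}$ can be made to cooperate in at most $3q+1$ moves, which change only vertices of $L_{j-2}\cup H_{j-1}\cup L_{j-1}$.
\item[(b)] Suppose $1\le j<m$ and $L_{j-1}\cup H_j$ cooperates. Then $L_j\cup H_{j+1}$ can be made to cooperate by moves which change only vertices of $L_j\cup H_{j+1}\cup L_{j+1}$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $(L,H)$ be $(L_{j-1},H_{j-1})$ in (a), and $(L_j,H_{j+1})$ in (b). Moves of the permitted kind preserve the hypothesis. Every link of $L$ has a neighbour in $H_j$. So, by Lemma~\ref{l:hub}(a) or (b), we can convert $L$ in one move at any time.

Let $h\in H$ be a defector. Convert $L$, so that $h$ has at least $M'\ge sM$ cooperating neighbours. By Lemma~\ref{l:hub}(d), we can kill all the links adjacent to $h$ except the bridge of $L$. Now $P(h)=O(1)$, whereas the bridge earns at least $(1-s)q$, so we can convert $h$. Repeat these three moves for each defector in $H$, and finish by converting $L$.
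\end{proof}

\subsubsection{Emergence of defection}

In this section we find moves leading from any configuration to the all-cooperate or the all-defect state.

\begin{lem}\label{l:reduce}
From any configuration we can reach either the all-defect state or a configuration in which the backbone cooperates. If all hubs defect, we can reach the all-defect state.
\end{lem}
\begin{proof}
Kill beaten cooperators until no cooperator is beaten.

Suppose that all hubs now defect. Each group is joined to a hub which beats none of its members, so it has at most $K/T<sr/2$ cooperators. Each pool therefore has fewer than $sN/2$ cooperators and more than $N/2$ defectors. A cooperating anchor would have negative payoff, so all anchors defect. A cooperating pool vertex would then earn at most $K_0-sz\le0$, so all pools defect. Each remaining vertex has degree at least $b$, and only $O(1)$ neighbours outside the hubs and pools. As a cooperator it would have negative payoff. So we are in the all-defect state. This also proves the second assertion.

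Suppose instead that some hub cooperates. Its payoff is positive and its degree is at least $M$, so it has more than $sM/2$ cooperating neighbours. Hence some $L_i$ contains at least $sM/4-O(1)>sM/5$ cooperators. Let $j=\max\{i,1\}$. All of $L_i$ is joined to all of $H_j$, and no cooperator is beaten, so $H_j$ cooperates by Lemma~\ref{l:hub}(d).

The first two hubs of $H_j$ have different payoffs. A defector in $L_j$ beats neither of them, so it is beaten by the one with the larger payoff. Thus we can convert $L_j$. Apply Lemma~\ref{l:spread}(a) repeatedly down to block $1$, and convert $L_0$ by Lemma~\ref{l:hub}(a). Then apply Lemma~\ref{l:spread}(b) repeatedly from block $j$ up to $H_m$, and convert $L_m$ by Lemma~\ref{l:hub}(b).
\end{proof}

\begin{lem}\label{l:anchor}\
\begin{enumerate}
\item[(a)] If $Z_j$ defects, then every cooperator in $Q_j$ is beaten, and $Z_j$ defects forever.
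\item[(b)] Suppose the backbone cooperates. Without changing it, we can reach either the all-cooperate state or a configuration in which all anchors defect.
\end{enumerate}
\end{lem}
\begin{proof}
(a) A cooperator in $Q_j$ earns at most $K_0-sz\le0$. So it is beaten, and it beats no anchor. The anchors have no other neighbours.

(b) Every pool vertex, cell vertex and reader is adjacent to a hub, so we can convert them all by Lemma~\ref{l:hub}(a). Any remaining defector is an anchor, a fuse or an end. It is joined to all of some pool and earns at least $TN>K$, so we can kill that pool.

Once a pool $Q_j$ defects, a cooperating anchor or fuse of block $j$ earns at most $N/f-sN<0$, so we can kill all of these. If $Q_{j-1}$ or $Q_{j+1}$ still cooperates, each of its parts is joined to a defecting fuse earning at least $TN/f>K$. So we can kill that pool too. Continuing in this way, we reach every block.
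\end{proof}

Call a configuration \emph{ready} if the backbone cooperates and all anchors defect. In a ready configuration, any pool vertex, cell vertex or reader can be converted, and any pool vertex can be killed. A reader or an end can be killed after killing its pool neighbours, since its payoff as a cooperator is then negative. (For $e^+$ we use $sN>q$, which follows from~\eqref{e:sizes}.) So we can give arbitrary strategies first to the readers and then to the pool vertices, without changing anything else.

\begin{lem}\label{l:count}
Let $1\le j\le m-1$. From any ready configuration, $w_j$ can be killed by moves which change only pool vertices, readers, $e^-$ and vertices of $C_1\cup\dots\cup C_j$.
\end{lem}
\begin{proof}
For $j\le2$, kill $e^-$ and convert $Q_1$. Then $P(e^-)\ge TN>d_w+1$, so we can kill $w_j$. For $j\ge3$ we use induction, and we may assume that $w_j$ cooperates.
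\begin{enumerate}
\item Kill $w_{j-1}$, by induction. It earns at least $Tq>d_y$, so we can kill $y_j$. Then $y_j$ earns at least $T\eta b>2b$, so we can kill $x_j$.
\item Convert $\R_{j-1}\cup A_j$, which does not contain $x_j$. Make $u_{j-1}$, $u_j$, $u_{j+1}$, $B_j$ and $B_{j+1}$ defect, and make $B_{j-1}$ cooperate. Now $P(u_{j-1})=Td_u$, and each vertex of $A_j$ earns $F_A$. By~\eqref{e:tuneA}, we can kill $A_j$ in one move.
\item Kill $w_{j-1}$ again, by induction. This does not change $C_j$. Kill $y_j$ as before. Then convert $w_{j-1}$, $x_j$, $u_{j-1}$ and $u_j$, and kill $W_j$.
\end{enumerate}
Now $P(y_j)=Td_y$, while $W_j$, $A_j$ and $y_j$ all defect. By~\eqref{e:tunew},
\[
P(w_j)\le q+3-s(\omega+5)=F_w-1-s<Td_y ,
\]
so we can kill $w_j$.
\end{proof}

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t:converge}: }
The process is a finite Markov chain, so it suffices to reach one of the two states by moves from every configuration. By Lemmas~\ref{l:reduce} and~\ref{l:anchor}(b), we may start from a ready configuration.

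Apply Lemma~\ref{l:count} for $j=m-1,m-2,\dots,1$ in turn, so that $w_1,\dots,w_{m-1}$ all defect. Kill $e^+$. Then convert all pool vertices, all readers, and all cell vertices other than $w_1,\dots,w_{m-1}$. Now $P(e^+)\ge TN>3M$, which exceeds the degree of a hub, so we can kill $H_m$.

Consider $j=m-1,\dots,1$ in turn. At this point $H_{j+1}$ defects and $H_j\cup L_j$ cooperates. By Lemma~\ref{l:hub}(d), we can kill $L_j$ in one move. We have $P(w_j)\ge Td_w$, so by Lemma~\ref{l:hub}(c) we can then kill $H_j$ in one move. In the end all hubs defect, and Lemma~\ref{l:reduce} leads to the all-defect state.
\hfill$\Box$

\subsubsection{Properties of the initial configuration}

\begin{lem}\label{l:initial}
Let $k=\lceil\sqrt{\log m}\,\rceil$. With high probability, the random initial configuration has the following properties.
\begin{enumerate}
\item[(a)] The set $Z_j$ defects for $\Omega(m)$ values of $j$.
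\item[(b)] For some $J$ with $m/2\le J\le m-1$, all vertices of blocks $J-k,\dots,J$ cooperate.
\end{enumerate}
\end{lem}
\begin{proof}
The sets $Z_j$ defect independently with the constant probability $(1-p_\mathrm{c})^z$, which gives (a). For (b), take $\Omega(m/k)$ disjoint intervals of $k+1$ blocks between $m/2$ and $m-1$. Each of these blocks has $\beta$ vertices, so the intervals cooperate independently with probability $p_\mathrm{c}^{\beta(k+1)}=m^{-o(1)}$. The probability that none cooperates is at most $\exp(-m^{1-o(1)})$.
\end{proof}

\subsubsection{Survival of cooperation}

Throughout this section, $3\le I\le J-2$ and $J\le m-1$. A configuration is \emph{$(I,J)$-guarded} if the sets
\[
H_I,\ L_I,\ H_{I+1},\ L_{I+1},\ \dots,\ H_{J-1},\ L_{J-1},\ H_J\quad\text{and}\quad C_J
\]
all cooperate. The other vertices may have any strategies.

\begin{lem}\label{l:guard}
If the configuration is $(I,J)$-guarded and $w_{J-1}$ cooperates, then the next configuration is $(I,J)$-guarded.
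\end{lem}
\begin{proof}
For $I\le j<J$, the links of $L_j$ have no defecting neighbours, and the hubs of $H_j$ are unbeaten by Lemma~\ref{l:hub}(a). The hubs of $H_J$ are unbeaten by Lemma~\ref{l:hub}(b), since $w_J$ cooperates and $J<m$. The vertices of $C_J$ are unbeaten by Lemma~\ref{l:cell}.
\end{proof}

We now show that the counter has no short cuts. A time interval $[t_0,t_1]$, with $t_0<t_1$, is a \emph{weak $j$-phase} if
\begin{itemize}
\item $A_j\cup\{w_j,y_{j+1}\}$ cooperates at time $t_0$;
\item $w_j$ and $w_{j+1}$ cooperate at all times in $[t_0,t_1)$;
\item $w_j$ defects at time $t_1$.
\end{itemize}
It is a \emph{$j$-phase} if, in addition, all of $\R_j$ cooperates at time $t_0$. Let $\Phi_1=\Phi_2=1$ and $\Phi_{i}=\Phi_{i-1}+\Phi_{i-2}$ be the Fibonacci numbers.

\begin{lem}\label{l:fib}
Consider any sequence of moves during which $H_I,\dots,H_J$ cooperate. For $I-1\le j\le J-1$, every $j$-phase has length at least $\Phi_{j-I+2}$.
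\end{lem}
\begin{proof}
We first prove the following statement, for $I\le j\le J-1$.
\begin{quote}
$(\ast)$ Every weak $j$-phase $[t_0,t_1]$ contains a $(j-1)$-phase $[t,t']$ such that $x_j$ defects at time $t$ and $A_j$ cooperates throughout $[t_0,t]$.
\end{quote}
By Lemma~\ref{l:cell}(a) for cell $j+1$, the vertex $y_{j+1}$ cooperates throughout $[t_0,t_1]$. At time $t_1-1$ the vertex $w_j$ is beaten. So, by Lemma~\ref{l:cell}(d), both $y_j$ and some vertex of $A_j$ defect at that time. Let $t+1\le t_1-1$ be the first time after $t_0$ at which a vertex of $A_j$ defects. By Lemma~\ref{l:cell}(c), at time $t$ the vertex $x_j$ defects and $\R_{j-1}$ cooperates.

In particular, $y_j$ and $w_{j-1}$ cooperate at time $t$. But $y_j$ defects at time $t_1-1$, and $w_j$ cooperates in between. By Lemma~\ref{l:cell}(a), $w_{j-1}$ defects at some time in $(t,t_1-1)$. Let $t'$ be the first such time. Then $[t,t']$ is a $(j-1)$-phase, which proves $(\ast)$.

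The lemma is trivial for $j=I-1$ and $j=I$. Let $j\ge I+1$, let $[t_0,t_1]$ be a $j$-phase, and take $[t,t']$ from $(\ast)$. Both $x_j$ and $y_j$ cooperate at time $t_0$. Since $x_j$ defects at time $t$ and $A_j$ cooperates until then, Lemma~\ref{l:cell}(b) shows that $y_j$ defects at some time in $(t_0,t)$. By Lemma~\ref{l:cell}(a), there is therefore a first time $t''\in(t_0,t)$ at which $w_{j-1}$ defects.

Since $A_{j-1}\cup\{w_{j-1},y_j\}\subseteq\R_j$, the interval $[t_0,t'']$ is a weak $(j-1)$-phase. By $(\ast)$, it contains a $(j-2)$-phase. This ends before the $(j-1)$-phase $[t,t']$ begins. By induction,
\[
t_1-t_0\ge\Phi_{j-I}+\Phi_{j-I+1}=\Phi_{j-I+2}.\qedhere
\]
\end{proof}

So the defectors need exponentially many generations to reach $w_{J-1}$. They must also avoid being cleared from the small set $\R_{J-1}$ for that long, and this is very unlikely.

\begin{lem}\label{l:wait}
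Suppose that, at time $0$, the configuration is $(I,J)$-guarded and $\R_{J-1}$ cooperates. Let $\tau$ be the first time at which $w_{J-1}$ defects, and let $\delta=\varepsilon^{13}$. Then, for all $t\ge0$,
\[
\Pr(\tau\le t)\le t\exp(-\delta\,\Phi_{J-I+1}).
\]
\end{lem}
\begin{proof}
Write $\Phi=\Phi_{J-I+1}$. By Lemma~\ref{l:guard}, the configuration is $(I,J)$-guarded up to and including time $\tau$. If $\R_{J-1}$ cooperates at a time $t_0<\tau<\infty$, then $[t_0,\tau]$ is a $(J-1)$-phase, and $\tau-t_0\ge\Phi$ by Lemma~\ref{l:fib}. In particular $\tau\ge\Phi$.

For $i\ge1$, let $\mathcal E_i$ be the event that $\tau\ge i$ and $\R_{J-1}$ contains a defector at time $i$. We have shown that $\tau=\ell$ implies all of $\mathcal E_{\ell-\Phi+1},\dots,\mathcal E_\ell$.

In a guarded configuration, any defector in $\R_{J-1}$ lies in $C_{J-1}\cup C_{J-2}$, so it is beaten by a hub, by Lemma~\ref{l:hub}(a). By Lemma~\ref{l:moves}, all $13$ vertices of $\R_{J-1}$ then cooperate in the next generation with probability at least $\delta$. Hence $\mathcal E_i$ has probability at most $1-\delta$, conditional on any history up to time $i-1$. It follows that $\Pr(\tau=\ell)\le(1-\delta)^\Phi$ for each $\ell\ge\Phi$. Summing over $\ell\le t$ gives the result.
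\end{proof}

The initial configuration provides only a short guarded stretch. We complete the argument by showing that it lasts long enough to grow to linear length.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{t:slow}: }
Fix an initial configuration, and a value of $J$, as in Lemma~\ref{l:initial}. By Lemma~\ref{l:anchor}(a), $\Omega(n)$ anchors defect forever. So, by Theorem~\ref{t:converge}, the game converges to the all-defect state with probability $1$.

Let $\tau$ be the first time at which $w_{J-1}$ defects. The initial configuration is $(J-k,J)$-guarded, and $\R_{J-1}$ cooperates. Since $\Phi_{k+1}/\log m\to\infty$, Lemma~\ref{l:wait} gives
\begin{equation}\label{e:early}
\Pr(\tau\le m^2)\le m^2\exp(-\delta\,\Phi_{k+1})\to0 .
\end{equation}

Let $\rho$ be the first time at which the configuration is $(3,J)$-guarded and $\R_{J-1}$ cooperates. We claim that $\E[\min\{\rho,\tau\}]=O(m)$, where constants may now depend on $b$. For $t\le\tau$, let $I_t$ be the least $I\ge3$ for which the configuration at time $t$ is $(I,J)$-guarded. By Lemma~\ref{l:guard}, $I_t$ never increases. Suppose $t<\min\{\rho,\tau\}$.

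If $I_t=I>3$, Lemma~\ref{l:spread}(a) gives at most $3q+1$ moves, confined to $X=L_{I-2}\cup H_{I-1}\cup L_{I-1}$, which make $H_{I-1}\cup L_{I-1}$ cooperate. Let $U$ be the set of vertices within distance $2$ of $X$. Its size is bounded independently of $m$, and whether a vertex of $X$ is beaten depends only on the strategies in $U$. By Lemma~\ref{l:moves}, whatever happens outside $U$, there is probability at least $\varepsilon^{(3q+1)|U|}$ that $X$ follows these moves while $U\setminus X$ does not change. In that case, by the end of the moves, either time $\tau$ has arrived or $I_t$ has decreased.

If $I_t=3$, then $\rho=t+1$ with probability at least $\delta$, as in the proof of Lemma~\ref{l:wait}. So the expected time spent at each value of $I_t$ before $\min\{\rho,\tau\}$ is bounded by a constant. This proves the claim.

By Markov's inequality, $\min\{\rho,\tau\}\le m^2$ w.h.p. With~\eqref{e:early}, this gives $\rho\le m^2<\tau$ w.h.p. On the event $\rho<\tau$, we use the strong Markov property at time $\rho$, and apply Lemma~\ref{l:wait} with $I=3$. This gives
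\[
\Pr\bigl(\tau-\rho\le\exp(\tfrac12\delta\,\Phi_{J-2})\ \big|\ \rho<\tau\bigr)\le\exp(-\tfrac12\delta\,\Phi_{J-2})\to0 .
\]
Now $J\ge m/2$ and $n=\beta m+\beta'$. So there is $c=c(S,T)>0$ such that $\tfrac12\delta\,\Phi_{J-2}\ge\exp(cn)$ for large $m$. Thus $\tau>\exp(\exp(cn))$ w.h.p.

The set $H_J$ cooperates until time $\tau$, so the absorption time exceeds $\tau$. Moreover, $H_3,\dots,H_J$ cooperate from time $\rho\le n^2$ until time $\tau$, and they contain $\Omega(n)$ vertices.
\hfill$\Box$

\begin{rem}
The proofs use the update rule only through the conclusion of Lemma~\ref{l:moves}. So Theorems~\ref{t:converge} and~\ref{t:slow} hold, on the same graphs, for any synchronous rule satisfying that conclusion with $\varepsilon$ independent of $m$.
\end{rem}

\section{Imitation on graphs of bounded degree}\label{s:upper}

A standard argument for finite Markov chains shows that the time in Theorem~\ref{t:slow} has the largest possible order. It does not require~\eqref{e:region}.

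\begin{thm}\label{t:upper}
For all $S$, $T$ and $\Delta$, there is a constant $C$ with the following property. On any connected graph with $n\ge2$ vertices and maximum degree at most $\Delta$, and from any initial configuration, the absorption time $\mathcal T$ satisfies
\[
\Pr\bigl(\exp(\exp(Cn))<\mathcal T<\infty\bigr)\le e^{-n}.
\]
\end{thm}
\begin{proof}
The probabilities with which a vertex switches or keeps its strategy come from a finite set depending only on $S$, $T$ and $\Delta$. Let $\gamma\in(0,1)$ be a lower bound on its positive members. Then each possible transition has probability at least $\gamma^n$.

There are $2^n$ configurations. So, if a steady state can be reached from a given configuration, one is reached within $2^n$ generations with probability at least $p=\gamma^{n2^n}$. If $i2^n<\mathcal T<\infty$, then a steady state is reachable at each of the times $0,2^n,\dots,(i-1)2^n$, but is not reached in the following $2^n$ generations. This has probability at most $(1-p)^i$. Take $i=\lceil n/p\rceil$. Then $(1-p)^i\le e^{-n}$ and $i2^n=\exp(O(n2^n))$.
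\end{proof}

\section{Discussion}\label{s:discussion}

By Theorems~\ref{t:slow} and~\ref{t:upper}, the absorption time on $G_m$ from a random start is $\exp(\exp(\Theta(n)))$ with high probability. Listing the vertices block by block shows that $G_m$ is a subgraph of a fixed power of the $n$-cycle. So the fast convergence found in~\cite{CDM} for the cycle does not follow from its bounded degree, its one-dimensional structure and the impossibility of coexistence, even taken together. For games satisfying~\eqref{e:region}, these properties give essentially no better bound than counting the configurations.

It was observed in~\cite{CDM} that simulations can mistake a long transient for permanent coexistence. Our graphs give an extreme case. Cooperation is almost certain to die out, but a constant fraction of the players continue to cooperate for far longer than the number of configurations. We have not tried to minimise the size of a block, which is large.

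Beyond ensuring $T<2$, the condition $T(T-1)<1-S$ is used only in~\eqref{e:xi}. The vertex $x_j$ needs enough hubs to withstand the reader that tests it. But it must have few enough that, as a defector, it cannot beat $A_j$ directly. The shared neighbours $B_j$ make the three payoffs rise and fall together, and this reconciles the two requirements throughout~\eqref{e:region}. We do not claim that the condition is necessary for a doubly exponential absorption time.

\section{Conclusions and open problems}\label{s:conclusion}

For every game with $-1<S<0<T$ and $T(T-1)<1-S$, we have constructed one-dimensional graphs of bounded degree on which synchronous proportional imitation always eliminates one of the strategies. From a random start, with high probability, this takes doubly exponential time, which is the worst possible order for bounded degree.

Our construction does not cover the corner $T(T-1)\ge1-S$ of the PD quadrant, or the Snowdrift and Harmony games. It would be interesting to know whether a doubly exponential absorption time is possible there. The graphs also rely on unequal degrees and on triangles. We do not know whether the same behaviour can occur on regular graphs or on trees.

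\end{document}
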